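# Power Switching for Soft Interference Cancellation in Massive Gaussian Multiple-Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative soft cancellation of random codes comes close to the Shannon limit if the users have suitably unequal powers, but for messages of $K$ bits a gap remains. In Müller's scheme [3], each user keeps one power for the whole codeword. We ask what is gained if users may change their powers at $B-1$ common instants, which divide the codeword into $B$ slots.

We answer this for independent Gaussian codebooks and posterior-mean cancellation, with performance given by the large-user recursion for multiuser efficiency (state evolution). Fix $B$ and the spectral efficiency, and let the per-user error probability be $\epsilon\le1/2$. Once $\ln(K/\epsilon)/K$ is small, the least excess of the average energy per bit over the Shannon limit for the delivered rate has exact order $(\ln(K/\epsilon)/K)^B$. The gain requires unequal slot lengths. With equal lengths, as in conventional spatial coupling, the order stays that of $B=1$.

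For error probabilities exponentially small in $K$, we find the exact trade-off as $K\to\infty$ for every $B$. If the Shannon limit exceeds the energy per bit needed by a single user, the rate loss decays exponentially in $B$ with an explicit base. Equal slots lose at least a constant times $1/B$.

## I. Introduction

In massive multiple-access, the number of users grows with the blocklength, while each user sends a fixed number $K$ of bits and errors are counted per user [1], [2]. Müller [3] combined Gaussian random codes and iterative soft cancellation with the power profiles of Caire et al. [4]. In the high power regime, he reported gaps to the best outer bound of about 0.25 dB for $K=100$ and 1.5 dB for $K=8$.

Such gaps have been studied for the closely related sparse superposition codes. An exponential power profile leaves a gap $O(\sqrt{\ln K/K})$ under approximate message passing (AMP) [6]. The leveled profiles of Barron and Joseph reduce it to $O(\ln K/K)$; see [5], [7].

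Spatial coupling [8], [9] is the other established way to make the iterations converge. It divides the codeword into many slots and lets the powers vary among them. It achieves capacity when $K$ and the number of slots both grow [10], and it gives the strong many-user bounds of [11], [12]. Its termination causes a rate loss that is inversely proportional to the length of the chain. Modified boundaries and non-uniform coupling reduce this loss [13], [14]. Closest to the present work, Guo et al. [15] allocate unequal powers within a finite coupled chain of equally long slots.

Constant powers and long chains are two extremes of one design space. To our knowledge, the best performance for a given number $B\ge2$ of slots has not been determined. This work has three aims, all within the large-user recursion of Section II:

1. Find the exact order of the gap to the Shannon limit for fixed $B$ and long messages.
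2. Find the exact limiting trade-off when the error probability is exponentially small in $K$.
3. Determine what is lost by using slots of equal length.

The following methods are used:

- **A)** The area property of the minimum mean-squared error (MMSE) [16], [17], which splits the gap into one loss per slot.
- **B)** An analysis of the long slot whose iterations finish last.
- **C)** A cascade in which each slot steers a much longer one through the start and the end of its iterations. It develops the seeding idea of [9].
- **D)** Johnson's two-machine schedule [18]. The geometric slot lengths that result are the analogue of geometric sublots in lot streaming [19].

Section II gives the model and Section III the main result. Section IV develops Method A. Sections V and VI prove the two bounds with Methods B and C. Section VII applies Method D, Section VIII gives numbers, and Section IX concludes.

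## II. System Model

Let $M$ users with $K$ bits each share $MN$ uses of a real channel with additive white Gaussian noise of unit variance. The spectral efficiency is $R=K/N$. Put $L=K\ln2$ and $T=2R\ln2$.

The channel uses are divided into $B$ slots of relative lengths $f_b>0$ with $\sum_bf_b=1$. A user of *type* $e\in[0,\infty)^B$ spends energy $2Le_b$ in slot $b$. All codewords are independent and Gaussian, with constant variance within each slot. The *profile* $\nu$ is the distribution of types, scaled to total mass $T$. Silent users, $e=0$, are allowed. With $|e|=\sum_be_b$, the slot powers, the total power, and the average energy per bit are

$$P_b=\frac1{f_b}\int e_b\,d\nu,\qquad P=\int|e|\,d\nu,\qquad \frac{E_{\rm b}}{N_0}=\frac P{2R}.\tag{1}$$

Consider one of $2^K$ equiprobable orthonormal vectors, scaled by $\sqrt{2Ls}$ and observed in unit white noise. Let $p(s)$ be the minimum error probability and $v(s)$ the MMSE of the unit vector.

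If the slots have multiuser efficiencies $\eta=(\eta_1,\dots,\eta_B)$, a user of type $e$ sees this channel with $s=e\cdot\eta$. Subtracting the posterior means leaves in slot $b$ the interference

$$F_b(\eta)=\frac1{f_b}\int e_b\,v(e\cdot\eta)\,d\nu.\tag{2}$$

The efficiencies evolve by

$$\eta^{(0)}=0,\qquad \eta_b^{(i+1)}=\frac1{1+F_b(\eta^{(i)})}.\tag{3}$$

Since $F_b$ is nonincreasing, they increase to the least fixed point $\eta^*$. With $s^*=e\cdot\eta^*$, the per-user error probability is

$$P_{\rm e}=\frac1T\int p(s^*)\,d\nu.\tag{4}$$

For $B=1$, this is the recursion of [3] with the best soft canceller. In general, it is the state evolution of AMP for Gaussian matrices with blockwise variances [10, Eqs. (10)–(13)], [11]. Unequal rational slot lengths correspond to repeated rows of the base matrix there.

We take (2)–(4) as the definition of performance. Thus $M\to\infty$ is taken first, and the number of iterations is unrestricted. Our outer bounds also hold for cancellers that leave more interference than $v$. They are not claimed for other codes or decoders.

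## III. Gap to the Shannon Limit

Let $\mathcal E_B$ be the infimum of $E_{\rm b}/N_0$ over all slot lengths and profiles with $P_{\rm e}\le\epsilon$. We compare it to the Shannon limit for the delivered rate $(1-\epsilon)R$.

**Theorem 1.** *For every $R>0$ and $B\ge1$, there are $c,C,u_0>0$ with the following property. For all $K$ and $0<\epsilon\le1/2$ such that $u:=\ln(K/\epsilon)/K\le u_0$, the system (1)–(4) obeys*

$$c\,u^B\;\le\;\mathcal E_B-\frac{4^{(1-\epsilon)R}-1}{2R}\;\le\;C\,u^B.\tag{5}$$

*If the slots must have equal lengths, (5) holds with $u$ in place of $u^B$.*

A single change of power thus squares the order of the gap. For $B=1$ and fixed $\epsilon$, the upper bound has the order known from leveled profiles. That design can be split into equal slots, which gives the upper bound for equal lengths.

The mechanism is as follows. A user becomes decodable near $s=1$, within a transition of width about $\sqrt u$. A suitable profile wastes no power while the iterations in a slot are under way, but the transition causes a loss of order $u$ when they start and end. A second slot, shorter by a factor of order $u$, can remove this loss. It then suffers the same loss on its own smaller scale.

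In Sections V and VI, the letters $c,C$ and all implied constants depend only on $R$ and $B$. We take $u$ as small as needed, which forces $K$ to be large.

## IV. Evolution of Multiuser Efficiency

We need some single-user estimates, which are proven in Appendix A.

**Lemma 1.**

*(a) The functions $v$ and $p$ are continuous and nonincreasing, $p\le v\le2p$, and $\int_0^\infty v(s)\,ds=1$.*

*(b) Let $\tau(s)=2\exp(-L(\sqrt s-1)^2/16)$. Then $p(s)\le\tau(s)$ for $s\ge1$, and $1-p(s)\le\tau(s)$ for $s\le1$.*

*(c) If $d>0$ and $t\ge d^2\ge2L(\sqrt s-\sqrt{s'})^2$, then $p(s')\le {\rm e}^tp(s)+{\rm e}^{-t^2/(8d^2)}$.*

To prove convergence, it suffices to find one path along which the iterations can advance.

**Lemma 2.** *Suppose $\eta_b(1+F_b(\eta))<1$ for all $b$ at all points of a continuous path from $0$ to $\eta'$ in $[0,1]^B$. Then $\eta^*\ge\eta'$.*

*Proof.* Otherwise the path contains a point $\eta\le\eta^*$ with $\eta_b=\eta_b^*$ for some $b$. There, $\eta_b(1+F_b(\eta))\ge\eta_b^*(1+F_b(\eta^*))=1$. ∎

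Let $V(s)=\int_0^sv$, so that $sv(s)\le V(s)\le1$. Along any nondecreasing path from $0$ to $\eta$, the chain rule gives

$$\int V(e\cdot\eta)\,d\nu=\sum_bf_b\int F_b\,d\eta_b.\tag{6}$$

Let $\Gamma$ be the polygon through $\eta^{(0)},\eta^{(1)},\dots$, completed by $\eta^*$. On its segment starting at $\eta^{(i)}$, we have $F_b\le F_b(\eta^{(i)})=1/\eta_b^{(i+1)}-1$. Hence, on all of $\Gamma$,

$$F_b(\eta)\le\bar F_b(\eta_b):=\min\{P_b,\,1/\eta_b-1\}.$$

The integral of $\bar F_b$ over $[0,1]$ is $\ln(1+P_b)$. With $\varphi(y)=y-1-\ln y$, define the nonnegative losses

$$D_b=\int_\Gamma(\bar F_b-F_b)\,d\eta_b+\int_{\eta_b^*}^1\bar F_b\,d\eta_b,\qquad D_0=\sum_bf_b\,\varphi\Big(\frac{1+P_b}{1+P}\Big).$$

Since $D_0=\ln(1+P)-\sum_bf_b\ln(1+P_b)$, equation (6) becomes

$$\ln(1+P)=\int V(s^*)\,d\nu+D_0+\sum_{b=1}^Bf_bD_b.\tag{7}$$

## V. Outer Bound

This section proves the lower bounds in Theorem 1.

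### A. Total Loss

For all $s\ge0$,

$$V(s)\ge1-p(s)+\tfrac15sv(s)-{\rm e}^{-cK}.$$

This follows from Lemma 1 in three ranges. For $s\le0.9$, use $V\ge sv$ and the smallness of $1-p$. For $0.9\le s\le1.1$, use $p\ge v/2$ and $1-V(s)\le0.2\,v(s)+\int_{1.1}^\infty v$. For $s\ge1.1$, both $1-V$ and $sv$ are exponentially small.

Inserting this into (7) gives

$$\ln(1+P)\ge(1-\epsilon)T+D-T{\rm e}^{-cK},\tag{8}$$

where

$$D=D_0+\sum_{b=1}^Bf_bD_b+\frac15\int s^*v(s^*)\,d\nu.$$

In particular, $P\ge c$. We may assume $P\le C$, since otherwise there is nothing to prove.

Put $x=a\sqrt u$, and let $a,\kappa\in(0,1/8)$ be constants chosen below. Order the slots so that $f_1\ge\dots\ge f_B$, and put $f_{B+1}=0$. Let $k$ be the first index with $f_{k+1}\le\kappa x^2f_k$. Call slots $1,\dots,k$ *long* and the others *short*. We claim

$$D>\kappa x^2f_k.\tag{9}$$

In general, $f_k\ge(\kappa x^2)^{B-1}/B$. For equal lengths, $f_k=1/B$. Since $u\ge1/K$, both lower bounds follow from (8) and (9).

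### B. The Last Long Slot

Suppose that (9) fails. Since $y\le2\varphi(y)+2$, the short slots carry little power:

$$\sum_{b>k}f_bP_b\le2(1+P)(D_0+Bf_{k+1})\le C\kappa x^2f_k.\tag{10}$$

In a long slot, $\varphi((1+P_b)/(1+P))\le\kappa x^2$, so $P_b\ge2x$. Thus $\bar F_b(\eta_b)\ge1-\eta_b$ on $[1-x,1]$. If $\eta_b^*<1-x/2$, then $D_b\ge x^2/8$, which would give (9). Therefore all long slots reach efficiency $1-x/2$.

Let $\eta'$ be the first point of $\Gamma$ at which all long slots have efficiency at least $1-x$. One of them, say $b$, has $\eta_b'=1-x$. Put $s'=e\cdot\eta'$. We show below that

$$\int s'v(s')\,d\nu\le xf_k/8.\tag{11}$$

Since $e_b\le2s'$, this gives $F_b\le x/4$ at $\eta'$ and at all later points. The interval $1-x\le\eta_b\le1-x/2$ then contributes at least $x^2/8$ to $D_b$. This contradicts the failure of (9).

### C. Proof of (11)

By (10), the types with $\sum_{b>k}e_b>x$ have mass at most $C\kappa xf_k$. As $sv(s)\le1$, they contribute at most $xf_k/16$ if $\kappa$ is small enough.

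All other types satisfy $(1-x)s^*-x\le s'\le s^*$. We show that they contribute $o(xf_k)$ as $u\to0$. Note that $xf_k\ge cK^{-B}$.

- If $s^*\ge2$, then $s'\ge3/2$. These types contribute at most $T{\rm e}^{-cK}$.
- If $s^*\le1/2$, then $s'v(s')\le s^*\le2s^*v(s^*)$. These types contribute at most $10D\le10x^2f_k$.
- If $1/2<s^*<2$, then $s^*-s'\le3x$, so $2L(\sqrt{s^*}-\sqrt{s'})^2\le d^2:=25a^2Ku$.

For the last class, set $t=Ku/(16B+4)$. Choose $a$, depending only on $B$, so small that $t\ge d^2$ and $t^2/(8d^2)\ge2BKu$. The integral of $p(s^*)$ over this class is at most $\min\{10D,\epsilon T\}$. Since $s'v(s')\le4p(s')$, Lemma 1(c) bounds its contribution by

$$4{\rm e}^t\min\{10D,\epsilon T\}+4TK^{-2B}.$$

If $\epsilon\ge K^{-4B}$, then ${\rm e}^t\le K^{1/4}$ and $K^{1/4}x\to0$. The first term is then at most $40K^{1/4}x^2f_k=o(xf_k)$. If $\epsilon<K^{-4B}$, then ${\rm e}^t\le\epsilon^{-1/2}$, and the first term is at most $4TK^{-2B}$. This proves (11). ∎

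## VI. Inner Bound

This section proves the upper bound in (5).

### A. Reduction to a Bounded Threshold

Now put $x=A\sqrt u$ and $\delta=4\exp(-Lx^2/800)$. Choose the constant $A\ge1$ so large that $\delta\le(\epsilon/K)^B$. Then $\delta\le\min\{\epsilon/2,x^{2B}\}$.

By Lemma 1(a), $v$ is the tail function of a nonnegative random variable of mean one. By Lemma 1(b), this variable leaves $[1-x/3,1+x/3]$ on either side with probability at most $\delta$. Clip it to this interval and divide by the new mean, which is at most $1+\delta$. The result $\Theta$ satisfies

$$\mathsf E\Theta=1,\qquad|\Theta-1|\le x,\qquad v((1+\delta)s)\le\tilde v(s)+\delta,\tag{12}$$

where $\tilde v(s)=\Pr(\Theta>s)$.

Let $\tilde F_b$ be (2) with $\tilde v$ in place of $v$. One may think of a user as interfering fully if $s<\Theta$ and not at all otherwise, with the result averaged over $\Theta$.

**Lemma 3.** *Fix $B$ and a compact range of powers $P>0$. For all sufficiently small $x$ and every $\Theta$ with $\mathsf E\Theta=1$ and $|\Theta-1|\le x$, there are slot lengths, a compactly supported measure $\nu$ with $P_1=\dots=P_B=P$, and a nondecreasing continuous path from $0$ to $(1,\dots,1)$ such that*

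*(a) $\tilde F_b(\eta)\le\bar F_b(\eta_b)+Cx^{2B}$ on the path, for all $b$;*

*(b) $\tilde v(|e|)=0$ for $\nu$-almost all $e$;*

*(c) the mass of $\nu$ is at least $\ln(1+P)-Cx^{2B}$.*

We first deduce the upper bound. Let $T'=(1-\epsilon)T/(1-2\delta)\le T$. Choose $P$ so that the bound in (c) equals $T'$. Scale $\nu$ down to mass $T'$, and add silent users of mass $T-T'$.

Multiply all energies by $(1+\delta)/\lambda$ with $\lambda<1$. By (12) and (a), the new profile satisfies

$$\lambda F_b(\lambda\eta)\le(1+\delta)(\tilde F_b(\eta)+\delta P)\le\bar F_b(\eta_b)+C'x^{2B}$$

for $\eta$ on the path. Take $\lambda=1-2C'x^{2B}$. Then $\lambda\eta_b(1+F_b(\lambda\eta))<1$, and Lemma 2 gives $\eta_b^*\ge\lambda$ for all $b$.

By (12) and (b), the active users err with probability at most $\delta$. Hence $P_{\rm e}\le1-(1-\delta)T'/T<\epsilon$. The total power is at most

$$(1+\delta)P/\lambda={\rm e}^{(1-\epsilon)T}-1+O(u^B),$$

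as claimed. The error bound and the condition of Lemma 2 hold strictly. They therefore survive if $\nu$ is approximated by finitely many user groups and all fractions by rational numbers.

The rest of this section proves Lemma 3. Set $f_{b+1}=\Omega x^2f_b$, with a constant $\Omega$ fixed in Section VI-D.

### B. Plain Users and Bridge Users

Fix $b<B$, and write $I=1/\eta_b$ and $y=\eta_{b+1}$. Slot $b$ has two *edges*, indexed by a sign $\sigma$: its iterations start at $I_-=1+P$ and end at $I_+=1$. At edge $\sigma$, we say that $r$ lies *inward* of $r'$ if $\sigma(r-r')\ge0$, and *outward* if $\sigma(r-r')\le0$.

Each edge is assigned a *window* $|y-y_\sigma|\le w$ of efficiencies in slot $b+1$, where

$$w=\frac P{10(1+P)},\qquad y_-=1-7w,\qquad y_+=1-3w.$$

The windows are disjoint and lie in the interior of $[1/(1+P),1]$. Suppressing the index $\sigma$, put

$$h=30x/w,\qquad\gamma=1-hy_\sigma,\qquad\zeta=30(y-y_\sigma)/w.$$

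Thus $\gamma=1-O(x)$, and the window is $|\zeta|\le30$.

A *plain user* with label $r$ has $e_b=r$ and is silent elsewhere. It interferes if $r<I\Theta$.

A *bridge user* of edge $\sigma$ with label $r$ has $e_b=(1+\gamma)r-I_\sigma$ and $e_{b+1}=h$, and is silent elsewhere. It interferes if

$$r<J:=\frac{I(\Theta-1+\gamma-x\zeta)+I_\sigma}{1+\gamma}.\tag{13}$$

For $0\le y\le1$, the threshold $J$ increases with $I$ and decreases with $y$.

The labels will be spread uniformly over intervals with random ends. Let $U$ have a fixed smooth even density supported in $[-1,1]$, and put $\hat\Theta=(\Theta+\gamma)/(1+\gamma)$. For a positive variable $Z$ of mean one, let $Z^\circ$ denote a size-biased copy, so that $\mathsf Eg(Z^\circ)=\mathsf E[Zg(Z)]$. Take $U,\Theta,\Theta^\circ,\hat\Theta^\circ$ independent, and define

$$r^{\rm o}=I_\sigma(1+xU),\qquad r^{\rm c}=I_\sigma(1+15\sigma x+xU),\qquad r^{\rm i}=\frac{r^{\rm c}}{\Theta^\circ},\qquad r^{\rm p}=\frac{r^{\rm c}}{\hat\Theta^\circ}.$$

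Then $\mathsf Er^{\rm o}=I_\sigma$ and $\mathsf Er^{\rm i}=\mathsf Er^{\rm p}$. Both $r^{\rm i}$ and $r^{\rm p}$ lie inward of $I_\sigma$, at a distance between $12xI_\sigma$ and $18xI_\sigma$.

We specify users by a *power density* $m(r)$, meaning $d\nu=f_b\,m(r)\,dr/e_b$.

- For the bridge users of each edge, $m(r)$ is the probability that $r$ lies between $r^{\rm o}$ and $r^{\rm i}$.
- For the plain users, $m(r)=\Pr(r^{\rm p}_+<r<r^{\rm p}_-)$.

These are the *own users* of slot $b$. Their power in slot $b$ is $I_--I_+=P$. Their interference in slot $b$ is $\Delta_+-\Delta_-$, where

$$\Delta_\sigma=\mathsf E\big[\min\{J,r^{\rm i}\}-\min\{J,r^{\rm o}\}-\min\{I\Theta,r^{\rm p}\}\big].$$

### C. Steering Without Loss

We construct a continuous nonincreasing function $I(y)$ along which

$$\Delta_+=-1,\qquad\Delta_-=-I.\tag{14}$$

The own interference is then exactly $I-1=\bar F_b(\eta_b)$. Near an edge, $I(y)$ will be defined by

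$$\sigma(I-I_\sigma)=\mathsf E[\sigma(J-r^{\rm o})]_+,\tag{15}$$

where $[t]_+=\max\{t,0\}$. The part of (14) for edge $\sigma$ holds in each of the following situations. All comparisons are meant almost surely.

*(i) Both $J$ and $I\Theta$ lie inward of $r^{\rm o}$, $r^{\rm i}$, and $r^{\rm p}$.* Then $\Delta_+=\mathsf E[r^{\rm i}-r^{\rm o}-r^{\rm p}]=-1$, and $\Delta_-=-\mathsf EI\Theta=-I$.

*(ii) Both $J$ and $I\Theta$ lie outward of $r^{\rm i}$ and $r^{\rm p}$, and (15) holds.* Then $\Delta_+=\mathsf E[J-r^{\rm o}]_+-I=-1$, and $\Delta_-=\mathsf E[r^{\rm o}-J]_+-I_-=-I$.

*(iii) $J$ lies inward of $r^{\rm o}$, and (15) holds.* Now (15) reads $I=\mathsf EJ$. By (13), this means $I(1+x\zeta)=I_\sigma$, and hence $J=I\hat\Theta$. With an independent copy $\Theta'$ of $\Theta$, size-biasing gives

$$\mathsf E\min\{I\hat\Theta,r^{\rm i}\}=\mathsf E\min\{I\hat\Theta\Theta',r^{\rm c}\}=\mathsf E\min\{I\Theta,r^{\rm p}\}.$$

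The first and third terms of $\Delta_\sigma$ therefore cancel. The remaining term is $-\mathsf Er^{\rm o}=-1$ for $\sigma=+$, and $-\mathsf EJ=-I$ for $\sigma=-$. This cancellation makes the transition between bridge users and plain users exact, whatever the law of $\Theta$.

To solve (15) in the window, write $I=I_\sigma(1+xj)$, $\Theta=1+x\vartheta$, and $J=I_\sigma(1+xX)$. Then

$$X=\frac{\gamma j+(1+xj)(\vartheta-\zeta)}{1+\gamma},$$

and (15) becomes

$$j=\sigma\,\mathsf E\psi(\sigma X),\qquad\psi(t)=\mathsf E[t-U]_+.$$

The right-hand side has slope in $[0,2/3]$ as a function of $j$. Its modulus at $j=0$ is at most 16. Hence there is a unique solution $j(\zeta)$, and $0\le\sigma j\le48$. It is nonincreasing in $\zeta$, because $\partial X/\partial\zeta<0$. All derivatives of $\psi$ are bounded, so implicit differentiation bounds each derivative of $j(\zeta)$ uniformly in $x$ and in the law of $\Theta$.

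For this solution, $X-U$ ranges over an interval of length less than 4. If $\sigma(X-U)\ge0$ almost surely, we are in situation (iii). Otherwise $\sigma(X-U)<4$ almost surely. Then $\sigma X<5$ and $\sigma j<4$, so neither $J$ nor $I\Theta$ lies more than $6xI_\sigma$ inward of $I_\sigma$. This is situation (ii).

Near the ends of the window, the solution is explicit.

- For $\sigma\zeta\ge4$, it is $j=0$, and $J$ lies outward of every possible value of $r^{\rm o}$. Situation (ii) continues to hold beyond this end of the window if we keep $I=I_\sigma$.
- For $-30\le\sigma\zeta\le-29$, it is $I=I_\sigma/(1+x\zeta)$. Both $J$ and $I\Theta$ lie at least $27xI_\sigma$ inward of $I_\sigma$, which is situation (i).

Define $I(y)=1+P$ below the first window and $I(y)=1$ above the second. Use the solution of (15) within each window, and interpolate linearly between the windows. By the monotonicity of $J$, situation (i) holds for edge $-$ everywhere above the first window. Likewise, it holds for edge $+$ everywhere below the second. This proves (14) for all $y$.

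The path of Lemma 3 first runs straight from $0$ to the point with all coordinates $1/(1+P)$. From there, $\eta_B$ increases to 1, and the other coordinates follow by

$$\eta_b=1/I(\eta_{b+1}),\qquad b=B-1,\dots,1.$$

On the straight part, all own users of slots $b<B$ interfere fully, since they do so at its end.

### D. Making Room for the Bridge Users

The bridge users of slot $b$ also interfere in slot $b+1$. Along the path, this interference is

$$\ell=\frac{hf_b}{f_{b+1}}\sum_\sigma\mathsf E\int_{-\infty}^{J}\frac{m(r)\,dr}{(1+\gamma)r-I_\sigma}.$$

The density of $U$ is smooth. As a function of $X$, each integral is therefore $x$ times a bounded function with bounded derivatives of all orders. Each summand is constant outside its window and near the ends of that window, since $J$ lies beyond the support of $m$ there.

Regard $\ell$ as a function of $z=1/\eta_{b+1}$, extended by constants to $(0,\infty)$. The bounds on $j(\zeta)$ and the relation $hxf_b/f_{b+1}=30/(w\Omega)$ give

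$$\|\ell\|_{C^n}\le C_n/\Omega\quad\text{for every }n,$$

with $C_n$ independent of $\Omega$. The derivative $\ell'$ is supported at a fixed positive distance inside $(1,1+P)$. Near $z=1$, the function $\ell$ vanishes. Near $z=1+P$, it equals the full power of the bridge users in slot $b+1$.

Define $\mathcal Ag(z)=g(z)-\mathsf Eg(z\Theta)$. Suppose $g'$ is supported in a subinterval of $[1,1+P]$. Then $\mathcal Ag$ vanishes outside an $O(x)$-neighborhood of that subinterval, and the mean value theorem gives $\|\mathcal Ag\|_{C^n}\le C_nx\|g\|_{C^{n+1}}$. Put

$$\tilde\ell=\sum_{n=0}^{2B-1}\mathcal A^n\ell,\qquad\text{so that}\qquad\mathsf E\tilde\ell(z\Theta)=\ell(z)-\mathcal A^{2B}\ell(z).$$

Fix $\Omega$ so large that $|\tilde\ell'|\le1$. Subtract $\tilde\ell'(r)$ from the power density of the plain users of slot $b+1$. That density equals 1 on the support of $\tilde\ell'$, also for the last slot defined below, so it remains nonnegative.

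This removes exactly as much power from slot $b+1$ as the bridge users add. It also removes the interference $\mathsf E\tilde\ell(z\Theta)$, which equals theirs up to $O(x^{2B})$. No other slot is affected. Consequently, on the whole path,

$$\tilde F_b=\bar F_b+O(x^{2B})\qquad\text{for }b<B.\tag{16}$$

### E. The Last Slot

Slot $B$ receives no help, and its own users are all plain. They have power density 1 on $[1+x,1+P]$, together with one group of total power $x$ at label $1+5x$. Their power is $P$. With $I=1/\eta_B$, their interference is

$$\mathsf E\big[\min\{I\Theta,1+P\}-\min\{I\Theta,1+x\}\big]+x\Pr(I\Theta>1+5x).$$

This is at most $\min\{P,I-1\}$. For $I\ge(1+x)/(1-x)$, the second minimum equals $1+x$, and Jensen's inequality applies to the first. For smaller $I$, the last term vanishes, and the rest is at most $\mathsf E[I\Theta-1-x]_+\le\mathsf E(I-1)\Theta=I-1$.

Equality holds unless $I$ is within $O(x)$ of $1$ or $1+P$. There, the deficit is $O(x)$. Together with Section VI-D, this proves Lemma 3(a) and

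$$\int\tilde F_B\,d\eta_B\ge\ln(1+P)-O(x^2).\tag{17}$$

At the end of the path, the own interference of every slot is zero. The corrections of Section VI-D only involve labels above $1+x$. This proves (b).

Finally, apply (6) to $\tilde v$, whose integral is one. By (16) and (17), the mass of $\nu$ is at least

$$\sum_bf_b\int\tilde F_b\,d\eta_b\ge\ln(1+P)-O(x^{2B})-O(f_Bx^2).$$

Since $f_B\le(\Omega x^2)^{B-1}$, this proves (c) and completes the proof of Theorem 1. ∎

## VII. Exponentially Small Error Probability

For fixed $\xi>1$, orthogonal signals satisfy $p(\xi)=2^{-K\theta(\xi)+o(K)}$, where $\theta(\xi)=(\sqrt\xi-1)^2$ for $\xi\le4$ and $\theta(\xi)=\xi/2-1$ otherwise [20, Sec. 8.2]. Prescribing the error exponent thus requires almost all users to reach about $s=\xi$, although they can be cancelled as soon as $s>1$. In this regime, the trade-off can be found exactly.

**Theorem 2.** *Fix $P>0$, $\xi>1$, and $B\ge1$. Let $R_K$ be the supremum of the spectral efficiencies at which the system (1)–(4) achieves $P_{\rm e}\le2^{-K\theta(\xi)}$ with total power at most $P$. Then*

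$$\lim_{K\to\infty}2R_K\ln2=T_B^*:=\sup\;\min_{1\le k\le B}\Psi_k,$$

*where*

$$\Psi_k=\sum_{b<k}f_b\ln(1+P_b)+f_k\int_1^{1+P_k}\frac{dI}{\max\{I,\xi\}}+\sum_{b>k}\frac{f_bP_b}\xi.$$

*The supremum is over all slot lengths and all $P_b\ge0$ with $\sum_bf_bP_b=P$. If the slots must have equal lengths, the same formula holds with $f_b=1/B$.*

The proof is in Appendix B. Users cancelled at interference levels above $\xi$ have more energy than their reliability demands, while those cancelled below $\xi$ would have too little. A user can balance the two by transmitting in slots that are at different stages of the iterations. The best design schedules the slots so that these stages overlap.

**Corollary 1.** *Let $P>\xi\ln(1+P)$, so that the Shannon limit on $E_{\rm b}/N_0$ exceeds the single-user requirement $\xi\ln2$. Put*

$$\beta=\xi\ln\xi-\xi+1,\qquad\rho=\frac\beta{\beta+P-\xi\ln(1+P)}<1.$$

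*There is $c>0$, depending only on $P$ and $\xi$, such that for all $B$*

$$c\,\rho^B\le\ln(1+P)-T_B^*\le\frac\beta\xi\cdot\frac{(1-\rho)\rho^{B-1}}{1-\rho^B}.\tag{18}$$

*With slots of equal length, the loss is at least $c/B$.*

The proof is in Appendix C. The upper bound is achieved with the same total power in every slot and lengths $f_b\propto\rho^b$.

## VIII. Numerical Results

Take $P=15$, for which the capacity is 2 bits per channel use. Take $\theta=0.1$, which at $K=100$ corresponds to an error probability of about $10^{-3}$. Then $\xi\approx1.732$, $\beta\approx0.2196$, and $\rho\approx0.0211$. The table shows the rate loss in bits per channel use in the limit $K\to\infty$.

| Slots $B$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Geometric lengths, at most | 0.092 | $1.9\cdot10^{-3}$ | $4.0\cdot10^{-5}$ | $8.4\cdot10^{-7}$ |
| Equal lengths, at least | 0.091 | 0.045 | 0.030 | 0.022 |

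The first row is (18). The second row is (22) in Appendix C, whose bracket has minimum $\beta/\xi$ for these parameters. Whatever its coupling pattern and powers, a design with equal slots needs at least 49 slots to match two unequal ones. It needs more than 2000 to match three.

## IX. Conclusions

In the large-user recursion and for long messages, each additional change of power multiplies the gap to the Shannon limit by a factor of order $\ln(K/\epsilon)/K$, and no profile does better. At a fixed error exponent and under the condition of Corollary 1, the loss decays exponentially in the number of slots. Both gains depend on unequal slot lengths.

The short slots must still contain many channel uses, so the designs call for very many users. We have not quantified this requirement or the number of iterations, and the constants in Theorem 1 are not optimized.

## Appendix A: Single-User Estimates

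*(a)* Let $\pi_1,\dots,\pi_{2^K}$ be the posterior probabilities. Then $v=1-\mathsf E\sum_k\pi_k^2$ and $p=1-\mathsf E\max_k\pi_k$. Both are continuous in $s$. They are nonincreasing, because lowering $s$ degrades the channel. The inequalities follow from $2\max_k\pi_k-1\le\sum_k\pi_k^2\le\max_k\pi_k$.

The derivative of mutual information with respect to signal-to-noise ratio is half the MMSE [16]. Here the mutual information rises from $0$ to $L$ with derivative $Lv(s)$ in $s$. Hence $\int_0^\infty v=1$.

*(c)* Fix the transmitted vector. The optimal decoder picks the largest coordinate, so the error event does not depend on $s$. Let $d_0^2=2L(\sqrt s-\sqrt{s'})^2$. Under $s'$, the log-likelihood ratio of $s'$ against $s$ is Gaussian with mean $d_0^2/2\le t/2$ and variance $d_0^2\le d^2$. It exceeds $t$ with probability at most ${\rm e}^{-t^2/(8d^2)}$. The rest of the error event has probability at most ${\rm e}^tp(s)$.

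*(b)* For $0<s\le1$, apply the same change of measure to the event of correct decoding. Compare with $s=0$, where this event has probability ${\rm e}^{-L}$, and take $t=L(1+s)/2$. This gives

$$1-p(s)\le{\rm e}^{-L(1-s)/2}+{\rm e}^{-L(1-s)^2/(16s)}\le\tau(s).$$

The case $s=0$ is immediate. For $s\ge1$, an error requires the correct coordinate to fall below $\sqrt{L/2}\,(1+\sqrt s)$ or another coordinate to exceed this value. Hence

$$p(s)\le{\rm e}^{-L(\sqrt s-1)^2/4}+{\rm e}^{L-L(\sqrt s+1)^2/4}\le\tau(s).\qquad∎$$

## Appendix B: Proof of Theorem 2

Put $m_b=\min\{\xi,1+P_b\}$ and

$$\chi_b(I)=\ln\frac{1+P_b}I+\frac{I-1}\xi,\qquad\Phi(I)=I-1-\xi\ln I.$$

Both functions decrease on $[1,\xi]$ and increase afterwards. The integral in $\Psi_k$ equals $\chi_k(m_k)$.

### A. Outer Bound

Fix $\xi'\in(1,\xi)$. All terms $o(1)$ refer to $K\to\infty$ and are uniform over the designs.

Call a type *good* if $s^*\ge\xi'$. The other types have mass at most $TP_{\rm e}/p(\xi')=o(1)T$. Good types satisfy $|e|\ge\xi'$.

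By Lemma 1(b), uniformly in $s$,

$$V(s)-sv(s)\ge1-v(s)-o(1).\tag{19}$$

Indeed, fix any $\delta\in(0,1)$. For $s\le1-\delta$, the left side is nonnegative and $1-v(s)=o(1)$. For larger $s$, we have $V(s)\ge1-\delta-o(1)$ and $(s-1)v(s)\le\delta+o(1)$.

Take a point $\eta$ of $\Gamma$, and put $s=e\cdot\eta$ and $I_b=1+F_b(\eta)$. By (2) and (6),

$$\int[V(s)-sv(s)]\,d\nu\le\sum_bf_b\int_0^1[\bar F_b(t)-F_b(\eta)]_+\,dt=\sum_bf_b\ln\frac{1+P_b}{I_b}.$$

The integral of $v(s)$ over the good types is at most $\sum_bf_b(I_b-1)/\xi'$. Integrating (19) over the good types thus gives

$$(1-o(1))T\le\sum_bf_b\chi_b(I_b)+P\Big(\frac1{\xi'}-\frac1\xi\Big)+o(1).\tag{20}$$

As $\eta$ runs through $\Gamma$, the vector $(I_b)$ traces a nonincreasing curve. Extend it by straight segments, so that it starts at $(1+P_b)$ and ends at $(1,\dots,1)$. Inequality (20) remains true on both segments:

- On the first, $I_b-1\ge v(0)P_b=(1-2^{-K})P_b$, while the good types have mass at most $P/\xi'$.
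- At $\eta^*$, the good types have $v(s^*)=o(1)$, so the logarithmic terms alone bound $(1-o(1))T$. These terms only grow along the last segment.

Number the slots in the order in which $I_b$ reaches $m_b$. When slot $k$ does so, we have $I_b\in[1,m_b]$ for $b<k$ and $I_b\in[m_b,1+P_b]$ for $b>k$. In the first case, $\chi_b(I_b)\le\ln(1+P_b)$. In the second, $\chi_b(I_b)\le P_b/\xi$. The sum in (20) is therefore at most $\Psi_k$ at this point.

This holds for every $k$, and $\Psi_k$ is nondecreasing in the slot powers. Letting $K\to\infty$ and then $\xi'\to\xi$ proves the outer bound.

### B. Inner Bound

Fix the $f_b$ and $P_b$. Give each slot two jobs. The first lowers $I_b$ from $1+P_b$ to $m_b$, with $f_b\Phi(I_b)$ falling at unit speed. The second lowers $I_b$ from $m_b$ to 1, with $f_b\Phi(I_b)$ rising at unit speed. Their durations are

$$a_b=f_b[\Phi(1+P_b)-\Phi(m_b)],\qquad a_b'=-f_b\Phi(m_b).$$

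Run the first jobs back to back in the order $1,\dots,B$. Start the second job of slot $b$ as soon as its first job and the second job of slot $b-1$ have ended. By induction, all jobs have ended at time $\max_k(\sum_{b\le k}a_b+\sum_{b\ge k}a_b')$; cf. [18].

The sum $\sum_bf_b\Phi(I_b)$ falls only while no second job runs. Its total fall is therefore

$$\max_k\Big(\sum_{b\le k}a_b-\sum_{b<k}a_b'\Big)=P-\xi\min_k\Psi_k.$$

Choose distinct points $I^{(0)}\ge\dots\ge I^{(n)}$ on this curve, including both ends. Put $q_b^{(j)}=f_b(I_b^{(j)}-I_b^{(j+1)})$. Let user group $j$ have mass and type

$$\mu_j=\min\Big\{\sum_b\frac{q_b^{(j)}}{I_b^{(j)}},\;\sum_b\frac{q_b^{(j)}}\xi\Big\},\qquad e^{(j)}=\frac{q^{(j)}}{\mu_j}.$$

The slot powers are then $P_b$. Moreover, $|e^{(j)}|\ge\xi$ and $\sum_be_b^{(j)}/I_b^{(j)}\ge1$. We also have

$$\xi\mu_j=|q^{(j)}|-\Big[\sum_bq_b^{(j)}\Phi'(I_b^{(j)})\Big]_+.$$

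Up to second-order terms, the last term is the fall of $\sum_bf_b\Phi(I_b)$ in step $j$. As the partition is refined, the total mass therefore tends to $\min_k\Psi_k$.

Fix a partition. Multiply all types by $1+\delta$ and divide all masses by $1+\delta$. We claim that $\eta_b^{(j+1)}\ge1/I_b^{(j)}-o(1)$ as $K\to\infty$. This is clear for $j=0$. If it holds for $j$, then groups $0,\dots,j$ have $s\ge1+\delta-o(1)$. Their interference vanishes by Lemma 1(b), which gives the claim for $j+1$.

Hence $\eta^*\to(1,\dots,1)$, and eventually all users have $s^*\ge(1+\delta/2)\xi$. Since $\theta$ is strictly increasing, $P_{\rm e}\le2^{-K\theta(\xi)}$ for large $K$. Letting $\delta\to0$ and refining the partition completes the proof. ∎

## Appendix C: Proof of Corollary 1

Put $\beta_k=-\Phi(m_k)\ge0$. The definition of $\Psi_k$ gives

$$\ln(1+P)-\Psi_k=D_0+\frac1\xi\Big(f_k\beta_k-\sum_{b>k}f_b\Phi(1+P_b)\Big).\tag{21}$$

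The hypothesis says $\Phi(1+P)>0$, which implies $1+P>\xi$. Note that $\Phi(1+P)=\beta(1-\rho)/\rho$.

For the upper bound, take $P_b=P$ and $f_b\propto\rho^b$. Then $D_0=0$ and $\beta_k=\beta$, and (21) equals $f_B\beta/\xi$ for every $k$.

For the lower bounds, take any lengths and powers, and let $g$ be the maximum of (21) over $k$. The case $k=B$ gives $g\ge D_0$ and

$$g\ge f_B\Big[\varphi\Big(\frac{1+P_B}{1+P}\Big)+\frac{\beta_B}\xi\Big].\tag{22}$$

The bracket is a positive continuous function of $P_B\ge0$ that tends to infinity. It therefore has a positive minimum, which proves the claim for equal lengths.

For general lengths, put $S_k=\sum_{b\ge k}f_b$. Constants now depend only on $P$ and $\xi$. From $|y-1|\le C(\sqrt{\varphi(y)}+\varphi(y))$, $D_0\le g$, and the Cauchy–Schwarz inequality,

$$\sum_{b\ge k}f_b|P_b-P|\le C\big(\sqrt{gS_k}+g\big).$$

The function $\Phi$ is Lipschitz on $[1,\infty)$. We may thus replace every $P_b$ by $P$ within the parentheses of (21), at an error of this size. This yields

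$$S_k\le S_{k+1}/\rho+C\big(\sqrt{gS_k}+g\big),$$

and hence $\sqrt{S_k}\le\sqrt{S_{k+1}/\rho}+C\sqrt g$. Iterating from $S_{B+1}=0$ to $S_1=1$ gives

$$1\le C\sqrt g\sum_{n=0}^{B-1}\rho^{-n/2}\le C'\sqrt g\,\rho^{-B/2}.$$

Therefore $g\ge c\rho^B$. ∎
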